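# Energy Games with Exits: A Short Proof of the Sufficient Upper Bound for ω-Regular Energy Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an ω-regular energy game, the system must satisfy an ω-regular condition without running out of a resource. Amram, Maoz, Pistiner, and Ringert proved that, on a finite game structure, truncating the energy level at an explicit upper bound changes neither the winning states nor the minimum initial credits. This theorem is what allows their energy μ-calculus to solve games with unbounded accumulation.

We give a short proof of the theorem. It rests on two elementary lemmas about energy parity games in which certain states stop the play and charge a fee. The lemmas use no attractors, good-for-energy strategies, or determinacy. The bound also improves. Suppose that the game has $N$ states and weights in $[-K,K]$, and that its condition is solved on all game structures by a closed system μ-calculus formula of length $m$ and alternation depth $d$. Then $(d+1)(Nm-1)K$ suffices, in place of $(d+1)((N^2+N)m-1)K$.

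## 1. Introduction

*Energy games* [CdAHS03] model a system that gains and spends a resource while reacting to its environment. The system starts with an *initial credit* and must keep the *energy level* non-negative. The level may be unbounded, or it may be truncated at an *upper bound* $c$, like the charge of a battery [BFL+08]. In *ω-regular energy games*, the system must satisfy an ω-regular condition as well.

Amram, Maoz, Pistiner, and Ringert [AMPR20] solve these games by evaluating a μ-calculus formula for the condition over functions from states to credits. The evaluation needs a finite $c$. Their main technical result [AMPR20, Thm. 4.1] gives a finite $c$ that is as good for the system as no bound at all.

*The contributions of this paper are the following.*

1. **A short proof for energy parity games.** In a game with $n$ states, $k$ priorities, and weights in $[-K,K]$, the bound $k(n-1)K$ suffices, with no increase in the initial credit (Thm. 3.2). This is [AMPR20, Lem. 4.3]. We prove it from the definitions.
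2. **A shorter reduction and a smaller bound.** We derive [AMPR20, Thm. 4.1] under its original hypotheses, with $N^2+N$ replaced by the number $N$ of states (Thm. 3.1). We cite only two textbook facts, both also used in [AMPR20]: the existence of deterministic parity automata, and the correctness of the model checking game.

The first contribution has two steps. First, under *any* upper bound, the finite minimum credits cannot leave a gap wider than $K$, since the system could save one unit above such a gap. Second, we make the states of least priority stop the play and charge their minimum credit as a fee. We take the credit from the unbounded game if that priority is even, and from the bounded game if it is odd. This removes one priority, and by the first step it raises the bound on the fees by at most $(n-1)K$. When no priority remains, plays last at most one round and the upper bound is irrelevant.

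### 1.1. Related Work

**1.1.1. Energy Games.** Bouyer et al. [BFL+08] gave a sufficient upper bound for plain energy games. For energy parity games, Chatterjee and Doyen [CD12] bounded the memory of winning strategies and showed that the credit $(n-1)K$ suffices. Their strategies alternate between attractor strategies and *good-for-energy* strategies, which are obtained from the memoryless determinacy of cycle-forming games.

The proof in [AMPR20, Appx. B] refines that construction. It uses good-for-energy strategies, determinacy of infinite-state parity games, a decomposition into attractors and traps, four multi-phase strategies, and a separate argument to preserve the credit. Lem. 3.4 and Lem. 3.5 below replace all of these. The energy μ-calculus was later implemented in [AMPR21], and Hausmann and Schröder [HS21] rely on the bound in their fixed-point algorithms. We know of no other proof of it.

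Our exits have a precedent in the work of Mayr et al. on Markov decision processes [MSTW17, Def. 12], which adds edges to a winning sink priced at a minimum credit. Lowering all values above a gap is a folklore argument for plain energy games. Here it is applied with a parity condition, exits, and an arbitrary upper bound.

**1.1.2. Parity Games and the μ-Calculus.** Cutting plays at the dominant priority underlies the fixed-point description of parity games [EJ91]. Our induction is closest in shape to the proofs of memoryless determinacy by Haddad [Had18] and Le Roux [LR18], which split vertices into a source and a sink. What we add is the choice of fees according to parity, together with the gap argument that keeps the fees small.

The plan for passing from parity to ω-regular conditions, through an automaton and then the model checking game, is that of [AMPR20]. We use an exact energy counter, which replaces the strategy transformations of their Appx. C by an identity between two games (Lem. 3.6).

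## 2. Preliminaries

We write $[a,b]$ for an interval of integers and $\infty$ for $+\infty$.

### 2.1. Games, Game Structures, and Strategies

A *game* consists of a finite set $S$ of states, a family $M(s)$ of subsets of $S$ for each $s\in S$, and a winning condition on infinite sequences of states. We call the members of $M(s)$ *menus*.

In a *round* from $s$, the environment picks a menu $T\in M(s)$, and the system picks the next state $t\in T$. A player who has nothing to pick loses. The system wins an infinite play iff it satisfies the winning condition. Strategies may depend on the whole history. A strategy *wins from $s$* if its owner wins all plays from $s$ that are consistent with it.

A turn-based game on a graph is a special case. A system state has one menu, consisting of all its successors. An environment state has a singleton menu for each successor.

A *game structure* (GS) [BJP+12] is also a special case. Its states are the assignments to a finite set of Boolean input and output variables. Each next input that the environment's transition relation allows at $s$ contributes one menu. This menu consists of the states with that input that the system's transition relation allows after $s$. The winning condition $\varphi$ of a GS is assumed to be ω-regular.

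### 2.2. Weighted Games and Energy Objectives

A *weighted* game assigns an integer $w(s,t)$ to each possible move from $s$ to $t$. A weighted GS is a *WGS*. Given an upper bound $c\in\mathbb N\cup\{\infty\}$ and a credit $e\in\mathbb N$, the *levels* of a play $s_0s_1\ldots$ are

$$r_0=e,\qquad r_i=\min\{c,\ r_{i-1}+w(s_{i-1},s_i)\}.$$

The system wins the play *w.r.t. $c$ for $e$* if it wins it in the unweighted game and all levels are non-negative. Otherwise the environment wins it. Unlike [AMPR20], we allow $e>c$. This is only a convenience within proofs, as the credits provided by our theorems are at most $c$.

Let $f_c(s)$ be the least credit for which the system wins from $s$ w.r.t. $c$, or $\infty$ if there is none. Levels are monotone in $c$ and $e$, so raising either preserves a win for the system. In particular, the system wins for $e$ iff $e\ge f_c(s)$, and $f_\infty\le f_c$.

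For a weighted game $\Gamma$ and a finite $c$, the unweighted game $\Gamma[c]$ stores the level in the state (cf. [BCD+11, AMPR20]). Its state set is $S\times[0,c]$, and its winning condition is read from the first components. Each $T\in M(s)$ gives, at $(s,e)$, the menu

$$\{(t,\ \min\{c,\,e+w(s,t)\})\ :\ t\in T,\ e+w(s,t)\ge 0\}.$$

The counter is determined by the history, and the omitted moves are exactly those that make the level negative. Hence, for $e\in[0,c]$,

$$\text{a player wins }\Gamma\text{ from }s\text{ w.r.t. }c\text{ for }e\iff\text{that player wins }\Gamma[c]\text{ from }(s,e).\tag{2.1}$$

If $G$ is a WGS, then $G[c]$ is a GS with the same condition $\varphi$, once the counter is encoded in fresh output variables. Unused codes are unreachable from $S\times[0,c]$, and we ignore them.

### 2.3. μ-Calculus Over Game Structures

*System formulas* are given by

$$\psi::=v\mid\neg v\mid X\mid\psi\vee\psi\mid\psi\wedge\psi\mid\bigcirc\psi\mid\mu X\psi\mid\nu X\psi,$$

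where $v$ is a Boolean variable and $X$ is a fixed-point variable. After renaming, each $X$ is bound at most once. The set of states $[\![\psi]\!]^G$ is defined as usual, with $\bigcirc$ interpreted by

$$\mathit{Cpre}(U)=\{s:\text{every }T\in M(s)\text{ intersects }U\}.$$

A closed system formula $\psi$ *matches* $\varphi$ if $[\![\psi]\!]^G$ is the system's winning region in every GS $G$ with condition $\varphi$. As in [AMPR20], this includes GSs with additional variables that $\varphi$ does not mention. Every ω-regular condition has a matching formula [dAHM01]. Alternation depth is as in [GTW02, Ch. 10].

**Definition 2.1** (Model checking game). Let $G$ be a GS and $\psi$ a closed system formula. The states of $G\times\psi$ are the pairs $(s,\xi)$, where $s$ is a state of $G$ and $\xi$ is a subformula of $\psi$. The menus are as follows.

| $\xi$ | menus at $(s,\xi)$ |
|---|---|
| a literal true in $s$ | none |
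| a literal false in $s$ | the empty menu |
| $\xi_1\vee\xi_2$ | $\{(s,\xi_1),(s,\xi_2)\}$ |
| $\xi_1\wedge\xi_2$ | $\{(s,\xi_1)\}$ and $\{(s,\xi_2)\}$ |
| $\mu X\xi_1$ or $\nu X\xi_1$ | $\{(s,\xi_1)\}$ |
| $X$ | $\{(s,\beta)\}$, where $\beta$ is the subformula that binds $X$ |
| $\bigcirc\xi_1$ | $T\times\{\xi_1\}$ for each $T\in M(s)$ |

If $G$ is weighted, the move from $(s,\bigcirc\xi_1)$ to $(t,\xi_1)$ has weight $w(s,t)$, and all other moves have weight $0$.

A *parity condition* assigns a priority in $\mathbb N$ to each state, and requires the least priority seen infinitely often to be even. We use the following two standard facts.

**Fact 2.2** ([GTW02]). Every ω-regular language is recognized by a deterministic parity automaton.

**Fact 2.3** ([EJ91]; see [GTW02, Ch. 10]). Let $\psi$ be a closed system formula of alternation depth $d$. Its subformulas can be assigned priorities, with at most $d+1$ different values, so that the following holds for every GS $G$. If each $(s,\xi)$ has the priority of $\xi$, then the system wins the unweighted parity game $G\times\psi$ from $(s,\psi)$ iff $s\in[\![\psi]\!]^G$.

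Fact 2.3 is usually stated for the modalities $\Box$ and $\Diamond$. To obtain the form above, read $\bigcirc$ as $\Box\Diamond$ on the bipartite graph of states and menus. The standard assignment gives all modal subformulas the same priority, so the two moves can be merged into one round. From now on, $G\times\psi$ carries these priorities.

## 3. A Sufficient Upper Bound

This section proves the main theorem.

**Theorem 3.1.** *Let $G$ be a WGS with $N$ states, weights in $[-K,K]$, and an ω-regular condition $\varphi$. Let $\psi$ be a closed system formula of length $m$ and alternation depth $d$ that matches $\varphi$. If the system wins from $s$ w.r.t. $\infty$ for a credit $c_0$, then it wins from $s$*

$$\text{w.r.t. }\ b=(d+1)(Nm-1)K\ \text{ for the credit }\ \min\{c_0,\,(Nm-1)K\}.$$

By monotonicity, the conclusion still holds when both occurrences of $Nm$ are replaced by $(N^2+N)m$. That statement is [AMPR20, Thm. 4.1].

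We treat parity conditions in Sect. 3.1 and deduce Thm. 3.1 in Sect. 3.2.

### 3.1. Energy Parity Games with Exits

An *energy parity game* is a weighted game with a parity condition.

**Theorem 3.2.** *Consider an energy parity game with at most $n$ states, at most $k$ different priorities, and weights in $[-K,K]$. If the system wins from $s$ w.r.t. $\infty$ for $c_0$, then it wins from $s$ w.r.t. $k(n-1)K$ for $\min\{c_0,(n-1)K\}$.*

The induction runs over a slightly larger class of games.

**Definition 3.3** (Exits). In an *energy parity game with exits*, some states are designated as *exits*, and each exit has a *fee* in $\mathbb N\cup\{\infty\}$. A play is *stopped* as soon as a round ends in an exit. The system wins a stopped play iff all its levels are non-negative and the last one is at least the fee. Other plays are judged as before. A priority is *active* if some state that is not an exit has it.

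Starting in an exit does not stop a play, so $f_c$ at an exit need not equal its fee.

The parity condition ignores finite prefixes, and future levels depend on the past only through the current level. Fix $c$, and consider a history that has not been stopped and ends in $t$ with level $r$. Then:

- **(A)** If the history is consistent with a winning strategy of the system, then its levels are non-negative, and the continuation of that strategy wins from $t$ for $r$. In particular, $r\ge f_c(t)$.
- **(B)** If its levels are non-negative and $r\ge f_c(t)$, then the system wins by switching to a strategy that wins from $t$ for $r$.

In the next two lemmas, $\Gamma$ is an energy parity game with exits. It has at most $n$ states, its weights lie in $[-K,K]$, and its finite fees are at most $B\in\mathbb N$.

**Lemma 3.4** (Credits are small). *For every $c\in\mathbb N\cup\{\infty\}$ and every state $s$ that is not an exit, either $f_c(s)=\infty$ or $f_c(s)\le B+(n-1)K$.*

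*Proof.* Let $h(t)$ be the fee of $t$ if $t$ is an exit, and $f_c(t)$ otherwise. We claim that

$$\text{if }h\text{ takes a finite value }a>B\text{, then it takes a value in }[a-K,\,a-1].$$

The lemma follows from the claim. Indeed, $h$ takes at most $n$ values, so from any finite value we reach one that is at most $B$ in at most $n-1$ steps, each of size at most $K$.

Suppose that the claim fails for $a=h(s)$. Then every state $t$ is either *high*, with $h(t)\ge a$, or *low*, with $h(t)\le a-1-K$. Since $a>B$, every high exit has fee $\infty$. In particular, $s$ is not an exit, and some strategy $\sigma$ wins from $s$ for the credit $a=f_c(s)$.

Let the system start from $s$ with the credit $a-1\ge0$, and follow $\sigma$ until the first low state. Along this part $s_0s_1\ldots$ of the play, let $r_i$ and $r_i'$ be the levels for the credits $a$ and $a-1$, respectively. Then $r_i'\ge r_i-1$, by induction on $i$. Also $r_i\ge h(s_i)$, by (A) and the winning rule at exits. Hence no high exit is reached, and $r_i'\ge a-1\ge 0$ at every high state.

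If no low state is reached, the play is consistent with $\sigma$, is never stopped, and has non-negative levels. So the system wins it.

Otherwise, let $s_i$ be the first low state. Then $i\ge1$, and

$$h(s_i)\le a-1-K\le r_{i-1}'+w(s_{i-1},s_i),\qquad h(s_i)\le r_i\le c.$$

Thus $r_i'\ge h(s_i)$. The system wins at once if $s_i$ is an exit, and by (B) otherwise.

So the credit $a-1$ wins from $s$, which contradicts $f_c(s)=a$. ∎

**Lemma 3.5** (Large bounds are harmless). *If $\Gamma$ has at most $k$ active priorities and $c\ge B+k(n-1)K$, then $f_c=f_\infty$ on all states.*

*Proof.* We use induction on $k$, for all $\Gamma$ and $B$ at once. Since $f_\infty\le f_c$, it suffices to show that $f_c\le f_\infty$.

If every state is an exit, plays last at most one round. Every finite fee is at most $c$, so truncation at $c$ does not affect whether a fee is met. Hence $f_c=f_\infty$. This covers $k=0$.

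Otherwise, let $p$ be the least active priority, and let $P$ be the set of states of priority $p$ that are not exits. Put

$$c^*=\begin{cases}\infty&\text{if }p\text{ is even,}\\ c&\text{if }p\text{ is odd,}\end{cases}\qquad\qquad g=f_{c^*}.$$

Obtain $\Gamma'$ from $\Gamma$ by making each $t\in P$ an exit with fee $g(t)$. We write $f'$ for the minimum credits in $\Gamma'$.

W.r.t. $c^*$, a strategy that wins $\Gamma$ also wins $\Gamma'$, by (A). Conversely, a strategy that wins $\Gamma'$ extends to one that wins $\Gamma$, by (B). Thus $f'_{c^*}=g$. By Lem. 3.4, the finite fees of $\Gamma'$ are at most $B+(n-1)K$. As $\Gamma'$ has at most $k-1$ active priorities, the induction hypothesis applies to it, and we obtain

$$f'_c=f'_\infty=g.\tag{3.1}$$

**Case 1: $p$ is even.** Here $g=f_\infty$, and we show that $f_c\le g$. Let $g(s)$ be finite, and play $\Gamma$ from $s$ w.r.t. $c$ with the credit $g(s)$. By (3.1), the system can follow a strategy that wins $\Gamma'$. Whenever a round ends in some $t\in P$, the level is at least the fee $g(t)=f'_c(t)$. The system then restarts with a strategy that wins $\Gamma'$ from $t$ for the current level.

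All levels are non-negative. If there are finitely many restarts, the last segment is a winning play of $\Gamma'$ that is not stopped in $P$, and so it is a winning play of $\Gamma$. If there are infinitely many, the least priority seen infinitely often is $p$. The system wins in both cases.

**Case 2: $p$ is odd.** Here $g=f_c$, and we show that $g\le f_\infty$. Suppose that $\sigma$ wins $\Gamma$ from $s$ w.r.t. $\infty$ for a credit $e<g(s)$. By (3.1), $\sigma$ does not win $\Gamma'$ from $s$ for $e$. Since it wins $\Gamma$, it can fail only by missing one of the new fees. So some history of at least one round, consistent with $\sigma$, ends in a state $t\in P$ with a level $e'<g(t)$.

By (A), the continuation of $\sigma$ wins $\Gamma$ from $t$ for $e'$, so the same argument applies again. Repeating it forever yields a play consistent with $\sigma$ that visits $P$ infinitely often. The least priority seen infinitely often on this play is $p$, which contradicts the choice of $\sigma$. ∎

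*Proof of Thm. 3.2.* Apply both lemmas with no exits and $B=0$. For $c=k(n-1)K$, they give $f_c(s)=f_\infty(s)\le\min\{c_0,(n-1)K\}$. ∎

### 3.2. From Weighted Game Structures to Energy Parity Games

Let $G$ and $\psi$ be as in Thm. 3.1. The energy parity game $G\times\psi$ has at most $Nm$ states, at most $d+1$ priorities, and weights in $[-K,K]$.

**Lemma 3.6.** *Let $c\in\mathbb N$ and $e\in[0,c]$. W.r.t. $c$ and for the credit $e$, the system wins $G$ from $s$ iff it wins $G\times\psi$ from $(s,\psi)$.*

*Proof.* Identify $((s,e),\xi)$ with $((s,\xi),e)$. Then

$$G[c]\times\psi=(G\times\psi)[c].$$

Indeed, in both games a round at a $\bigcirc$-subformula performs one round of $G[c]$, every other round follows Def. 2.1 and leaves $s$ and $e$ unchanged, and the priority is that of $\xi$.

By (2.1), the system wins $G$ from $s$ w.r.t. $c$ for $e$ iff it wins $G[c]$ from $(s,e)$. As $\psi$ matches $\varphi$, this holds iff $(s,e)\in[\![\psi]\!]^{G[c]}$. By Fact 2.3 and the identity above, this holds iff the system wins $(G\times\psi)[c]$ from $((s,\psi),e)$. Applying (2.1) to $G\times\psi$ completes the proof. ∎

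*Proof of Thm. 3.1.* We first obtain some finite bound. By Fact 2.2, take a deterministic parity automaton for $\varphi$, with initial state $q_0$ and transition function $\delta$. Form its product with $G$. The state $(s,q)$ has the priority of $q$ and the menus $\{(t,\delta(q,t)):t\in T\}$ for $T\in M(s)$, and weights are inherited from $G$.

Plays and strategies from $(s,\delta(q_0,s))$ correspond to those of $G$ from $s$, with the same weights and winners. So, by Thm. 3.2 and monotonicity, the system wins $G$ from $s$ for $c_0$ w.r.t. some finite $c\ge c_0$.

By Lem. 3.6, it wins $G\times\psi$ from $(s,\psi)$ for $c_0$ w.r.t. $c$, and hence w.r.t. $\infty$. By Thm. 3.2, it wins from there w.r.t. $b$ for the credit $\min\{c_0,(Nm-1)K\}$. This credit is at most $b$, so Lem. 3.6 carries the win back to $G$. ∎

## 4. Solving Energy Games via Energy μ-Calculus

For completeness, we derive the algorithmic consequence of Thm. 3.1. Nothing in this section is used in the proof above.

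Fix a WGS $G$ with condition $\varphi$, and a finite $c$. The *energy semantics* of [AMPR20] assigns to a formula $\psi$ a function $[\![\psi]\!]_c:S\to[0,c]\cup\{\infty\}$. A literal has value $0$ where it is true and $\infty$ elsewhere. The connectives $\vee$ and $\wedge$ are pointwise $\min$ and $\max$. The fixed points $\mu$ and $\nu$ are computed by iteration from the constants $\infty$ and $0$, respectively. The modality $\bigcirc$ is interpreted by

$$\mathit{ECpre}(f)(s)=\max_{T\in M(s)}\ \min_{t\in T}\ \langle f(t)-w(s,t)\rangle .$$

Here $\langle z\rangle$ is $\max\{0,z\}$ if $z\le c$ and $\infty$ otherwise, $\max\emptyset=0$, and $\min\emptyset=\infty$.

*Environment formulas* use the dual modality in place of $\bigcirc$. Its ordinary semantics is $U\mapsto S\setminus\mathit{Cpre}(S\setminus U)$. Its energy semantics is $f\mapsto{\sim}\mathit{ECpre}({\sim}f)$, where $\sim$ swaps $0$ with $\infty$ and sends each $x\in[1,c]$ to $c+1-x$.

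**Theorem 4.1** ([AMPR20, Thms. 3.6 and 3.7]). *Let $c\in\mathbb N$ and $e\in[0,c]$.*

1. *If the closed system formula $\psi$ matches $\varphi$, then the system wins from $s$ w.r.t. $c$ for $e$ iff $e\ge[\![\psi]\!]_c(s)$.*
2. *If the closed environment formula $\chi$ defines the environment's winning region in every GS with condition $\varphi$, then the environment wins from $s$ w.r.t. $c$ for $e$ iff $e\le c-[\![\chi]\!]_c(s)$.*

The proof, in Appx. A, is a condensed form of the original one.

**Corollary 4.2.** *Let $G$, $\psi$, and $b$ be as in Thm. 3.1. For every finite $c\ge b$, we have $[\![\psi]\!]_c=f_\infty$. Thus one evaluation of $\psi$ gives the winning states and the minimum credits for unbounded accumulation.*

*Proof.* A win w.r.t. $c$ is a win w.r.t. $\infty$, so Thm. 4.1 gives $f_\infty\le[\![\psi]\!]_c$. Conversely, let $f_\infty(s)$ be finite. By Thm. 3.1 and monotonicity, the system wins from $s$ w.r.t. $c$ for a credit of at most $\min\{f_\infty(s),c\}$. By Thm. 4.1, $[\![\psi]\!]_c(s)\le f_\infty(s)$. ∎

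## 5. Conclusion

We have proved the sufficient upper bound of [AMPR20] from a gap argument and an induction on priorities. The proof also accounts for the form of the bound $k(n-1)K$: each priority is replaced by fees, and each replacement costs at most $(n-1)K$. Keeping the two players' moves in a single round makes the bound for game structures linear in the number of states. We do not claim that these bounds are optimal.

## Appendix A. Proof of Thm. 4.1

For $f:S\to[0,c]\cup\{\infty\}$, let $U(f)=\{(s,e):f(s)\le e\le c\}$, a set of states of $G[c]$. The map $U$ sends $\min$ to union and $\max$ to intersection. It sends the constants $\infty$ and $0$ to the empty and the full set, and the energy value of a literal to its truth set.

For $e\in[0,c]$ and a move from $s$ to $t$ of weight $w$, we have

$$e\ge\langle f(t)-w\rangle\iff e+w\ge f(t)\iff e+w\ge0\ \text{ and }\ \min\{c,e+w\}\ge f(t).$$

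Hence $U(\mathit{ECpre}(f))=\mathit{Cpre}(U(f))$ in $G[c]$.

Now use structural induction, with an inner induction on the iterates of each fixed point. It gives $U([\![\xi]\!]_c)=[\![\xi]\!]^{G[c]}$ for every system formula $\xi$, whenever the values of its free variables correspond under $U$. Part 1 follows from (2.1), since $\psi$ matches $\varphi$.

For part 2, let $D(f)=\{(s,e):0\le e\le c-f(s)\}$. The map $D$ acts on $\min$, $\max$, constants, and literals as $U$ does. Moreover, $D(f)$ is the complement of $U({\sim}f)$, and $\sim$ is an involution. Writing a bar for the complement in $S\times[0,c]$, we obtain

$$D({\sim}\mathit{ECpre}({\sim}f))=\overline{U(\mathit{ECpre}({\sim}f))}=\overline{\mathit{Cpre}(U({\sim}f))}=\overline{\mathit{Cpre}(\overline{D(f)})}.$$

So $D$ preserves the dual modality, and the same induction gives $D([\![\chi]\!]_c)=[\![\chi]\!]^{G[c]}$. Part 2 follows from (2.1). ∎
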